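# The minimax misclassification rate for functional data with a margin and bounded label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang, Kashlak and Kong gave a non-asymptotic risk bound for a functional classifier whose slope lies in a reproducing kernel Hilbert space. We determine how small a bound on the excess misclassification probability can be in their model. The curves have $L^2$ norm at most $A$, and the class probability is at least $h/2$ away from $1/2$. We further assume that the Bayes rule is the sign of a linear score with margin one, roughness at most $R^2$ and $d\ge3$ unpenalized coefficients. For every continuous kernel, every $h\in(0,1]$ and every sample size $n$ above an explicit effective dimension $D$, we find the minimax expected excess risk up to universal constants. For the Sobolev penalty of order $m$, with $h\le1/2$ and $nh^2\ge D$, it is of order $\{dL+(A^2R^2L)^{1/(2m+1)}\}/(nh)$, where $L=\log(enh^2/D)$. Thus a fractional power of the logarithm is unavoidable. The general formula also shows how the logarithms disappear as the noise vanishes. The upper bounds are attained by randomized classifiers, for which no efficient implementation is claimed.

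## 1. Introduction

In functional classification we observe curves with binary labels, often together with a few scalar covariates, and wish to label a new curve. A common strategy is to integrate the curve against a slope function and threshold the result. How well this can be done depends strongly on the assumptions. Delaigle and Hall (2012) showed that the error may tend to zero, and Wakayama and Imaizumi (2021) studied the speed of this convergence. Meister (2016) found logarithmic minimax rates over large nonparametric classes. For Gaussian models, polynomial rates were obtained by Gadat et al. (2020) and Wang et al. (2021).

Sang, Kashlak and Kong (2021) work without a distributional model. They require bounded covariates and a class probability that stays away from $1/2$, $0$ and $1$. They estimate the slope $\beta$ by minimizing the distance-weighted discrimination (DWD) loss plus a roughness penalty $J(\beta)$ over a reproducing kernel Hilbert space (RKHS). Following Blanchard et al. (2008), they state an oracle inequality for the DWD risk, with the aim of controlling the excess misclassification probability. Its remainder contains an additive constant and a multiple of $\lambda_nJ(\beta)$. For the Sobolev space of order $m$, $\lambda_n$ is at least of order $n^{-2m/(2m+1)}$. They give no lower bound, so it is natural to ask what the best possible remainder for misclassification is.

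For a class of Vapnik–Chervonenkis (VC) dimension $V$ and noise parameter $h$, Massart and Nédélec (2006) proved an upper bound of order $V\log(enh^2/V)/(nh)$. They proved a lower bound of order $V/(nh)$ and, for half-spaces, another of order $1-h$ times the upper bound. Zhivotovskiy and Hanneke (2018) refined these results through local entropy, again with the factor $1-h$ in the lower bound. Functional half-spaces have infinite VC dimension, so a margin is needed. Without noise, the optimal error is then the margin-shattering dimension divided by $n$ (Haussler et al., 1994; Alon et al., 2021). Williamson et al. (2001) and Guo et al. (2002) bounded the relevant covering numbers from above by means of the kernel eigenvalues. Larsen and Schalburg (2025) gave tight margin bounds for the Euclidean ball. None of these results identifies the minimax risk for a given spectrum when the labels are noisy.

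In this article we compute that risk, up to universal constants, under a margin condition and with at least three unpenalized coefficients. Such a formula is possible because of a feature of the functional model. As the curve ranges over an $L^2$ ball, its feature vector fills an entire ellipsoid whose axes are set by the kernel eigenvalues.

For the Sobolev penalty and a fixed noise level, the formula shows that the best remainder is of order $[d\log n+\{J(\beta)\log n\}^{1/(2m+1)}]/n$, provided the effective dimension is polynomially smaller than $n$. We prove an oracle inequality with this remainder. The formula also shows that the factor $1-h$ above should be $1/\log\{e/(1-h)\}$. We have not found this dependence on $h$ in the literature, even for half-spaces in finite dimension.

Section 2 describes the model and two classifiers, and Section 3 states the results. Section 4 discusses their limits. The proofs are collected in the Appendix.

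## 2. Methodology

Let $X$ be a random function on $[0,1]$, let $Z\in\mathbb R^p$ with $p\ge0$, and let $Y\in\{-1,1\}$. Put $W=(X,Z)$. We observe $n$ independent copies $(W_i,Y_i)$ of $(W,Y)$.

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ be an RKHS of continuous functions, and let $J(\beta)$ be the squared norm of the component of $\beta$ in $\mathcal H_1$. The null space $\mathcal H_0$ has a basis $\psi_1,\dots,\psi_{d_0}$. The kernel $K\neq0$ of $\mathcal H_1$ is continuous, with positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and $L^2$-orthonormal eigenfunctions $\phi_j$. A *score* is a function
$$
f(x,z)=\alpha+\int_0^1x(t)\beta(t)\,dt+z^{\mathsf T}\gamma,\qquad\beta\in\mathcal H,
$$
and we write $J(f)=J(\beta)$. It has $d=1+d_0+p$ unpenalized coefficients. We assume throughout that $d\ge3$. This holds for the penalty $\int(\beta^{(m)})^2$ with $m\ge2$, and for any penalty when $p\ge2$.

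### 2.1. Coordinates and effective dimension

Define
$$
u(w)=\Big(1,\int x\psi_1,\dots,\int x\psi_{d_0},z^{\mathsf T}\Big)^{\mathsf T},\qquad v_j(w)=\kappa_j^{1/2}\int x\phi_j .
$$
By Mercer's theorem, every score has the form $f=\theta^{\mathsf T}u+\sum_j\beta_jv_j$ with $J(f)=\sum_j\beta_j^2$. If $\|x\|_{L^2}\le A$, then $\sum_jv_j^2/\kappa_j\le A^2$.

For $\lambda>0$ and $L,R\ge0$, let
$$
H(\lambda,L)=\sum_j\min\Big\{L,\ \log^+\frac{A^2\kappa_j}{\lambda}\Big\},\qquad
\Psi_R(L)=dL+\inf_{\lambda>0}\{\lambda R^2L+H(\lambda,L)\}.\tag{1}
$$
We omit the subscript when $R$ is fixed, and call $D=\Psi(1)$ the *effective dimension*. The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$. Hence
$$
\Psi(tL)\le t\Psi(L)\quad(t\ge1),\qquad\qquad D\le\Psi(L)\le DL\quad(L\ge1).\tag{2}
$$

### 2.2. A voting classifier

Put $N=n+1$ and let $W_N$ be the point to be classified. Both of our classifiers produce a vector $\hat\sigma\in\{-1,1\}^N$ and predict $\hat\sigma_N$. The first uses the set
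$$
\mathcal C=\{\sigma\in\{-1,1\}^N:\ \text{some score with }J(f)\le R^2\text{ has }\sigma_if(W_i)\ge1\text{ for all }i\le N\}.
$$
If $\mathcal C$ is empty, it predicts $1$.

Otherwise, let $T=\lceil\log_2N\rceil$. Allocate the indices $1,\dots,n$ independently to bins. Bin $B_{l,r}$, for $1\le l\le T$ and $r\in\{1,2,3\}$, has probability $\rho_l=2^{-l}/6$. A further bin $B_0$ has the remaining probability $\rho_0\ge1/2$, and index $N$ is placed in $B_0$.

For each word $\omega\in\{1,2,3\}^T$, let $\sigma^\omega\in\mathcal C$ minimize the number of disagreements with the labels on
$$
I_\omega=\bigcup_{l=1}^T\ \bigcup_{r\ne\omega_l}B_{l,r}.
$$
Ties are broken by one independent, uniformly random ordering of $\{-1,1\}^N$. Finally, $\hat\sigma$ is the coordinatewise majority of the $3^T$ vectors $\sigma^\omega$. The classifier does not use $h$. This pattern of overlapping subsamples is due to Hanneke (2016), who used it for noiseless labels.

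### 2.3. An exponentially weighted classifier

The second classifier is a transductive Gibbs rule, in the spirit of Catoni (2007). Let $\pi$ be a probability on $\{-1,1\}^N$ that is built from $W_1,\dots,W_N$ and is equivariant under permutations of the indices. Place each index $i\le n$ in a set $B_0$ independently with probability $\rho_0=3/4$, and place $N$ in $B_0$. Draw $\hat\sigma$ with probability proportional to
$$
\pi(\sigma)\exp\Big\{-\frac h2\sum_{i\notin B_0}\mathbf 1(\sigma_i\ne Y_i)\Big\}.\tag{3}
$$

Our choices of $\pi$ are assembled from the following priors $\pi_{\lambda,L}$. Let $F=\{j:A^2\kappa_j>\lambda e^L\}$, and let $\tilde u_i\in\mathbb R^{d+|F|}$ be $u(W_i)$ with the coordinates $v_j(W_i)$, $j\in F$, appended. Draw independent normal variables $g_j$ with mean zero and variance $1/(2\lambda L)$, and put $G_i=\sum_{j\notin F}g_jv_j(W_i)$. Then choose uniformly among the vectors in $\{-1,1\}^N$ of the form $\{\operatorname{sign}(\theta^{\mathsf T}\tilde u_i+G_i)\}_{i\le N}$, where $\operatorname{sign}0=0$. The law of the chosen vector is $\pi_{\lambda,L}$.

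## 3. Theoretical properties

Let $\eta(w)=P(Y=1\mid W=w)$, and let $f^\star=\operatorname{sign}(2\eta-1)$ be the Bayes rule. The excess misclassification probability of a classifier $g$ is
$$
\mathcal E(g)=\mathrm E_W\big[\,|2\eta(W)-1|\,\mathbf 1\{g(W)\ne f^\star(W)\}\big].
$$
We use the following conditions, in which $0<h\le1$, $A,\Pi>0$ and $R\ge0$.

- **(C1)** $|2\eta(W)-1|\ge h$ almost surely.
- **(C2)** $\|X\|_{L^2}\le A$ and $\|Z\|\le\Pi$ almost surely.
- **(C3)** Some score with $J(f)\le R^2$ satisfies $f^\star(W)f(W)\ge1$ almost surely.

Conditions (C1) and (C2) are the noise and boundedness conditions of Sang et al. (2021), with two changes. We omit a shift in (C1) that is tied to their loss, and we do not require $\eta$ to stay away from $0$ and $1$. Condition (C3) says that the model contains the Bayes rule with a margin. Define
$$
\mathcal R_n=\inf_{\hat g}\ \sup_P\ \mathrm E\,\mathcal E(\hat g),
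$$
where $\hat g$ ranges over all classifiers, possibly randomized, and $P$ over all distributions satisfying (C1)–(C3). Put
$$
L_n=\log\frac{enh^2}{D},\qquad\ell(h)=\log\frac e{1-h},\qquad\ell(1)=\infty .
$$

**Theorem 1.** *Let $d\ge3$ and $n\ge D$.*

*(a) If $nh^2\ge D$, then*
$$
\mathcal R_n\asymp\frac1{nh}\Big\{D+\frac{\Psi(L_n)}{\ell(h)}\Big\}.
$$

*(b) If $nh^2<D$, then $\mathcal R_n\asymp(D/n)^{1/2}$.*

*The implied constants are universal, and the classifier of Section 2.2 attains the upper bounds.*

The distributions used for the lower bound in (a) have $\min(\eta,1-\eta)=(1-h)/2$ everywhere, which is the largest value that (C1) allows. So (a) is unchanged if one adds the requirement $\min(\eta,1-\eta)\ge\eta_1$ of Sang et al., for any feasible $\eta_1$.

Some condition like (C3) is necessary. If $K$ has infinite rank and $nh^2\geq d$, we may choose $R$ with $D=nh^2$, and the minimax risk is then of order $h$.

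The Sobolev penalty of order $m$ has $\kappa_j\asymp j^{-2m}$; see Yuan and Cai (2010).

**Corollary 1.** *Suppose that $\kappa_j\asymp j^{-2m}$. Then $\Psi(L)\asymp dL+(A^2R^2L)^{1/(2m+1)}$ for $L\ge1$. Under the assumptions of Theorem 1(a),*
$$
\mathcal R_n\asymp\frac d{nh}\Big\{1+\frac{L_n}{\ell(h)}\Big\}+\frac{(AR)^{2/(2m+1)}}{nh}\Big\{1+\frac{L_n^{1/(2m+1)}}{\ell(h)}\Big\},
$$
*with constants depending only on $K$.*

At a fixed noise level, each unpenalized coefficient therefore costs a full logarithm, and the slope costs its $(2m+1)$th root. The second term dominates when $A^2R^2\ge d^{2m+1}L_n^{2m}$. It has its noiseless order as soon as $1-h\le\exp(-L_n^{1/(2m+1)})$. The first term has its noiseless order only when $1-h$ is polynomially small in $n/D$.

Other spectra give other corrections. If $K$ has rank $k$ and $A^2R^2\kappa_j=k$ for all $j\le k$, then $\Psi(L)=dL+k(1+\log L)$ for $L\ge1$, so an iterated logarithm appears. If $R=0$, the rate in (a) is $d\{1+L_n/\ell(h)\}/(nh)$, which gives the dependence on $h$ mentioned in the Introduction.

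We next drop (C3) and give an oracle inequality. Its approximation term is
$$
\mathcal A(f)=\mathrm E\big[\,|2\eta(W)-1|\,\mathbf 1\{f^\star(W)f(W)<1\}\big].
$$

**Theorem 2.** *Let $K$ have infinite rank and let $n\ge2$. There is a classifier of the form (3), depending only on the model, $A$ and $h$, such that under (C1) and (C2),*
$$
\mathrm E\,\mathcal E(\hat g)\le\inf_f\Big\{2\mathcal A(f)+\frac{48\,\Psi_{\sqrt{J(f)}}(\log N)}{Nh}\Big\},
$$
*where the infimum is over all scores.*

Under (C3) the approximation term vanishes at a score with $J(f)\le R^2$. By Theorem 1 and (2), the remainder at roughness $R^2$ is therefore optimal whenever $h\le1/2$ and $D\le n^{1-\delta}h^2$, up to a factor depending only on $\delta>0$.

To compare with the inequality of Sang et al., let $\mathcal E_q(f)$ be the DWD risk of $f$, with exponent $q\ge1$, minus its infimum over all measurable functions. The conditional DWD risk is convex in $t=f^\star f$ and equals $1-|2\eta-1|t$ for $|t|\le1/2$. It follows that $\mathcal A(4f)\le4\mathcal E_q(f)$. In the Sobolev case, Theorem 2 then gives
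$$
\mathrm E\,\mathcal E(\hat g)\le\inf_f\Big[8\mathcal E_q(f)+C\,\frac{d\log n+\{A^2J(f)\log n\}^{1/(2m+1)}}{nh}\Big].
$$
Our optimality statement concerns Theorem 2 itself. We do not claim that the logarithms are needed in this weaker consequence.

The lower bound in Theorem 1 places far more mass near the margin than is eventually misclassified. A power-law bound on the mass near the boundary prevents this, and the logarithm then disappears.

**Theorem 3.** *Suppose that $\kappa_j\asymp j^{-2m}$ and $A^2R^2\kappa_1\ge2$, and let $s>0$. Replace (C3) by the condition that some score with $J(f)\le R^2$ satisfies $P\{f^\star(W)f(W)<t\}\le t^s$ for all $t>0$. As $n\to\infty$ with all other quantities fixed, the minimax expected excess risk is of exact order*
$$
n^{-s(2m+1)/\{s(2m+1)+2\}}.
$$

## 4. Conclusion

Under (C1)–(C3), with $d\ge3$ and $n\ge D$, the function $\Psi$ in (1) determines the minimax excess misclassification probability for every kernel and noise level. For Sobolev slopes the risk is of order $1/n$ up to logarithmic factors, and Corollary 1 gives those factors exactly. No choice of loss, penalty or tuning rule can do better.

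The upper bounds hold in expectation, and their constants have not been optimized. They are attained by classifiers that search over sign vectors, so we report no numerical study. We do not claim that functional DWD attains them. The examples of Long and Servedio (2010) suggest that convex losses should not be expected to do so under label noise. Whether an efficient classifier attains the rate of Theorem 1 remains open.

## Appendix

In A.1–A.3, $c$ and $C$ denote positive universal constants. Write
$$
\sigma_i^\star=f^\star(W_i),\qquad h_i=|2\eta(W_i)-1|,\qquad\xi_i=Y_i\sigma_i^\star,
$$
$$
S(\sigma)=\{i:\sigma_i\ne\sigma^\star_i\},\qquad\mu(S)=\sum_{i\in S}h_i .
$$
Given the covariates, the $\xi_i$ are independent signs with means $h_i\ge h$. On an index set $I$, the number of label disagreements of $\sigma$ minus that of $\sigma^\star$ is $\sum_{i\in S(\sigma)\cap I}\xi_i$.

We analyse both classifiers in the experiment where index $N$ is allocated at random like the others. The indices are then exchangeable, and the actual classifier is obtained by conditioning on $N\in B_0$. Therefore
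$$
\mathrm E\,\mathcal E(\hat g)=\frac{\mathrm E\,\mu\{S(\hat\sigma)\cap B_0\}}{N\rho_0}.\tag{4}
$$
We also use the following consequence of Jensen's inequality:
$$
\mathrm Ee^{\Delta_k}\le1\ \text{ for }k=1,\dots,M\quad\Longrightarrow\quad\mathrm E\max_k\Delta_k\le\log M.\tag{5}
$$

### A.1: Counting sign vectors

Fix $W_1,\dots,W_N$ satisfying the bounds in (C2). For a score $f$, let $\mathcal G_f$ be the set of $\sigma$ such that $\sigma_i=\operatorname{sign}f(W_i)$ whenever $|f(W_i)|\ge1$. The first lemma combines the Gaussian prior of Langford and Shawe-Taylor (2002) with the small-ball argument of Kuelbs and Li (1993).

**Lemma 1.** *For any number $N$ of points, $\lambda>0$, $L\ge1$ and every score $f$,*
$$
-\log\pi_{\lambda,L}(\mathcal G_f)\le dL+\lambda J(f)L+H(\lambda,L)+3Ne^{-L}.
$$

*Proof.* Put $d'=d+|F|$. Given $G$, the available sign vectors correspond to the cells of an arrangement of $N$ hyperplanes in $\mathbb R^{d'}$. Their number is at most
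$$
\sum_{k\le d'}\binom Nk\le e^{d'L}(1+e^{-L})^N\le\exp(d'L+Ne^{-L}).
$$

Let $t_i=\sum_{j\notin F}\beta_jv_j(W_i)$, so that $f(W_i)-t_i$ is a linear function of $\tilde u_i$. If $\max_i|G_i-t_i|<1$, then $f(W_i)-t_i+G_i$ has the sign of $f(W_i)$ whenever $|f(W_i)|\ge1$. A small change of the intercept removes any zeros, so at least one available vector lies in $\mathcal G_f$. By the Cameron–Martin formula and symmetry,
$$
P(\max_i|G_i-t_i|<1)\ge e^{-\lambda LJ(f)}\,P(\max_i|G_i|<1).
$$

Define $g'_j=g_j\min\{1,\lambda/(A^2\kappa_j)\}^{1/2}$, and define $G'_i$ from $g'$ as $G_i$ is defined from $g$. Only finitely many coordinates change. The density of the law of $(g_j)_{j\notin F}$ with respect to that of $(g'_j)_{j\notin F}$ is at least
$$
\exp\Big\{-\frac12\sum_{j\notin F}\log^+\frac{A^2\kappa_j}\lambda\Big\}.
$$
Moreover,
$$
\operatorname{var}G_i'\le\frac1{2L}\sum_j\frac{v_j(W_i)^2}{A^2\kappa_j}\le\frac1{2L},
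$$
so $P(|G_i'|\ge1)\le e^{-L}$. The inequality of Šidák (1967) for centred Gaussian vectors gives
$$
P(\max_i|G'_i|<1)\ge\prod_iP(|G_i'|<1)\ge(1-e^{-L})^N\ge\exp(-2Ne^{-L}).
$$
The lemma follows on combining these bounds, since $|F|L+\sum_{j\notin F}\log^+(A^2\kappa_j/\lambda)=H(\lambda,L)$. ∎

**Lemma 2.** *Let $\mathcal C_I$ be the set of restrictions of members of $\mathcal C$ to $I\subset\{1,\dots,N\}$. For all $L\ge1$,*
$$
\log|\mathcal C_I|\le\Psi(L)+3|I|e^{-L},\qquad\qquad\log|\mathcal C_I|\le3D+(D|I|)^{1/2}.\tag{6}
$$
*If $M$ members of $\mathcal C$ have pairwise Hamming distances greater than $t\in(0,N]$, then $\log M\le2\Psi\{\log(24N/t)\}$.*

*Proof.* Apply Lemma 1 to the points indexed by $I$. Each member of $\mathcal C_I$ is the only element of some $\mathcal G_f$ with $J(f)\le R^2$. Summing the prior masses and optimizing over $\lambda$ proves the first inequality. For the second, take $L=1+\log(1+|I|/D)$, and use (2) and $\log(1+x)\le x^{1/2}$.

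For the last assertion we subsample, as in Dudley (1978). Assume $M\ge2$, and draw $k=\lceil2(N/t)\log M\rceil\le4(N/t)\log M$ indices independently and uniformly. The probability that some pair agrees on all of them is at most $M^2e^{-kt/N}/2\le1/2$. Thus some $I$ with $|I|\le k$ separates all pairs. Taking $L=\log(24N/t)$ in (6) gives $\log M\le\Psi(L)+\frac12\log M$. ∎

### A.2: Proof of the upper bound in Theorem 1

In Lemmas 3 and 4 we condition on the covariates and on the ordering used to break ties. By (C3), $\sigma^\star\in\mathcal C$. Write $S_\omega=S(\sigma^\omega)$.

**Lemma 3.** *The following hold for every $\omega\in\{1,2,3\}^T$.*

*(i) $\mathrm E\,\mu(S_\omega)\le C(ND)^{1/2}$.*

*(ii) If $nh^2\ge D$, then $\mathrm E\,\mu(S_\omega)\le C\Psi(L_n)/h$.*

*(iii) If $nh^2\ge D$ and $h\ge1/2$, then $\mathrm E|S_\omega\cap I_\omega|\le C\Psi(L_n)/\ell(h)$.*

*Proof.* The indicators $\delta_i=\mathbf 1(i\in I_\omega)$ are independent, with a common mean $\rho\ge1/6$. Put
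$$
U(S)=\sum_{i\in S}(\rho h_i-\delta_i\xi_i).
$$
Since $\sigma^\omega$ fits the labels on $I_\omega$ at least as well as $\sigma^\star$, we have $\rho\mu(S_\omega)\le U(S_\omega)$.

Let $U^*(r)$ be the maximum of $|U\{S(\sigma)\}|$ over $\sigma\in\mathcal C$ with $|S(\sigma)|\le r$. By Hoeffding's inequality, $U$ has sub-Gaussian increments for the metric $|S\triangle S'|^{1/2}$, and $U(\emptyset)=0$. The fourth-moment norm of the supremum of such a process is at most a constant times its entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.5). By Lemma 2 and (2), for $0<r\le N$,
$$
\|U^*(r)\|_4\le C\int_0^{\sqrt r}\Big\{\Psi\Big(\log\frac{24N}{x^2}\Big)\Big\}^{1/2}dx\le C\Big\{r\,\Psi\Big(\log\frac{eN}r\Big)\Big\}^{1/2}.
$$
Taking $r=N$ proves (i).

For (ii), let $r_0=\Psi(L_n)/h^2\ge D/h^2$. If $r_0\le r\le N$, then $\log(eN/r)\le2L_n$. If $r>N$, then $U^*(r)=U^*(N)$. Hence $\|U^*(r)\|_4\le C\{r\Psi(L_n)\}^{1/2}$ for all $r\ge r_0$. As $\mu(S)\ge h|S|$,
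$$
\rho\mu(S_\omega)\le2U(S_\omega)-\rho h|S_\omega|\le2U^*(r_0)+\sum_{j\ge1}\{2U^*(2^jr_0)-\rho h2^{j-1}r_0\}_+ .
$$
The first term has mean at most $C\Psi(L_n)/h$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $j$th summand has mean at most $C2^{-j}\Psi(L_n)/h$. This proves (ii).

In (iii), the set is empty if $h=1$. Otherwise put
$$
t=\tfrac12\log\frac{1+h}{1-h},\qquad\nu=-\tfrac12\log(1-h^2),
$$
so that $\mathrm Ee^{\nu-t\xi_i}\le1$. Given $I_\omega$, apply (5) to the sums $\sum_{i\in S(\sigma)\cap I_\omega}(\nu-t\xi_i)$, $\sigma\in\mathcal C$. At $\sigma=\sigma^\omega$ the sum is at least $\nu|S_\omega\cap I_\omega|$. Thus, by (6),
$$
\nu\,\mathrm E|S_\omega\cap I_\omega|\le\log|\mathcal C|\le\Psi(L_n)+3Ne^{-L_n}\le10\Psi(L_n).
$$
Finally, $\ell(h)\le15\nu$ for $h\ge1/2$. ∎

The next lemma turns a bound on errors at the training points into a bound at the hidden points, without losing a logarithm. It adapts the recursion of Hanneke (2016).

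**Lemma 4.** *Let $V=3D+\max_\omega\mathrm E|S_\omega\cap I_\omega|$. Then $\mathrm E|S(\hat\sigma)\cap B_0|\le CV$.*

*Proof.* For a word $a$ of length $l\in\{0,\dots,T\}$, let $\hat\sigma^a$ be the majority of the $\sigma^\omega$ over all $\omega$ beginning with $a$. Put
$$
O_a=B_0\cup B_{1,a_1}\cup\dots\cup B_{l,a_l},\qquad Q_a=S(\hat\sigma^a)\cap O_a,\qquad e_l=\max_{|a|=l}\mathrm E|Q_a\cap B_0|.
$$
We must bound $e_0$.

Let $\mathcal F_a$ be generated by the labels, the set $O_a$, and the bins of the indices outside $O_a$. The vectors entering $\hat\sigma^a$ are trained outside $O_a$, so $Q_a$ is $\mathcal F_a$-measurable. Given $\mathcal F_a$, the indices in $O_a$ fall independently into its bins, with probabilities proportional to $\rho_0,\dots,\rho_l$. In particular, $\mathrm E|Q_a|\le2e_l$.

Now let $a$ have length $l-1$, and suppose that $\hat\sigma^a$ errs at $i\in B_0$. Then $\hat\sigma^{ar}$ errs at $i$ for some $r\in\{1,2,3\}$. More than half of the vectors below $a$ err at $i$, and those below $ar$ make up a third of the total. So at least a quarter of the vectors below the other two extensions of $a$ also err at $i$. Summing over $i$ and $r$ gives
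$$
e_{l-1}\le12\max\ \mathrm E|Q_{ar}\cap S_\omega\cap B_0|,\tag{7}
$$
where the maximum is over $a$, $r$ and words $\omega$ beginning with $a$ that have $\omega_l\ne r$. For these words, $B_{l,r}\subset I_\omega$.

Condition on $\mathcal F_{ar}$. For a fixed $S\subset Q_{ar}$, put
$$
\Delta(S)=\tfrac12\rho_l|S\cap B_0|-|S\cap B_{l,r}|.
$$
Since $\rho_0(e^{\rho_l/2}-1)\le\rho_l(1-e^{-1})$, the conditional mean of $e^{\Delta(S)}$ is at most one. Apply (5) to the sets $S(\sigma)\cap Q_{ar}$, $\sigma\in\mathcal C$, and then use the second inequality in (6) and Jensen's inequality. This gives
$$
\tfrac12\rho_l\,\mathrm E|Q_{ar}\cap S_\omega\cap B_0|\le\mathrm E|S_\omega\cap I_\omega|+3D+(2De_l)^{1/2}\le V+(Ve_l)^{1/2}.
$$

By (7), $e_{l-1}\le144\cdot2^l\{V+(Ve_l)^{1/2}\}$. Also $e_T\le N\le2^T$. Downward induction yields $e_l\le1152^2\,4^lV$ for all $l$. ∎

*Proof of the upper bound.* Wherever $\hat\sigma$ errs, more than half of the $\sigma^\omega$ err. Hence $\mu\{S(\hat\sigma)\}$ is at most twice the average of the $\mu(S_\omega)$. By (4), Lemma 3(i) proves case (b), and Lemma 3(ii) proves case (a) for $h<1/2$, where $\ell(h)<2$. For $h\ge1/2$, use (4) with $h_i\le1$, Lemma 4 and Lemma 3(iii). ∎

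### A.3: Proof of the lower bound in Theorem 1

A *$(b,M)$ star system* consists of distinct points $w_0$ and $w_{k,t}$, for $k\le b$ and $t\le M$, that obey the bounds in (C2) and have the following property. For every $(t_1,\dots,t_b)\in\{1,\dots,M\}^b$, some score with $J(f)\le R^2$ is at least $1$ at each $w_{k,t_k}$ and at most $-1$ at all the other points. Deleting points gives systems with smaller $b$ or $M$. The name follows the star sets of Hanneke and Yang (2015).

**Lemma 5.** *For every $L\ge1$ there is a $(b,\lceil e^L\rceil)$ star system with $c\Psi(L)/L\le b\le\Psi(L)/L$.*

*Proof.* We give one construction for the unpenalized part and one for the penalized part.

*The unpenalized part.* This is the neighbourly polytope example used by Massart and Nédélec (2006). Put $b_0=\lfloor(d-1)/2\rfloor\ge d/4$. The last $d-1$ coordinates of $u(w)$ fill a neighbourhood of the origin. We can therefore choose any number of points with $u=(1,\tau,\dots,\tau^{d-1})^{\mathsf T}$, for distinct small values of $\tau$. For large $\Lambda$, the polynomial
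$$
1-\Lambda\prod_{k\le b_0}(\tau-\tau_{k,t_k})^2
$$
takes the required values. It is a linear function of $u$, and so is given by a score with $J(f)=0$. Thus $(b_0,M)$ systems exist for every $M$. This suffices if $R=0$.

*The penalized part.* Let $R>0$. By continuity, there is a $\lambda>0$ with $\lambda R^2L=H(\lambda,L)$. Put $B=\lambda R^2$, so that $\Psi(L)\le(d+2B)L$. We construct a system with $b_1=\lfloor B/256\rfloor$ stars whenever $b_1\ge1$.

For the finitely many $j$ with $A^2\kappa_j>\lambda$, put $a_j=\min\{L,\log(A^2\kappa_j/\lambda)\}$. These numbers are at most $L$ and sum to $BL$. We can therefore form $b_1$ disjoint blocks of consecutive indices, each with $10L\le\sum a_j<11L$.

Fix a block. Let $j_1<j_2$ be its first two indices and $\mathcal J$ the rest, so that $\sum_{j\in\mathcal J}a_j\ge8L$. Put $r_j=AR(\kappa_j/b_1)^{1/2}$. These numbers are nonincreasing in $j$, and $r_j^2\ge256e^{a_j}$. For vectors $\zeta,\chi$ indexed by the block, of Euclidean norm at most one, define
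$$
x=A\sum_j\zeta_j\phi_j,\qquad\beta=Rb_1^{-1/2}\sum_j\chi_j\kappa_j^{1/2}\phi_j .
$$
Then $\|x\|_{L^2}\le A$, $J(\beta)\le R^2/b_1$ and $\int x\beta=\sum_jr_j\zeta_j\chi_j$.

On $\mathbb R^{\mathcal J}$, let $Q(y)=\sum_{j\in\mathcal J}r_jy_j^2$. Choose a maximal set $\{y^{(t)}\}$ in the Euclidean ball of radius $1/2$ such that $Q(y^{(t)}-y^{(t')})\ge4$ for $t\ne t'$. By maximality, the ellipsoids with these centres and semi-axes $2r_j^{-1/2}$ cover the ball. Comparing volumes, the number of centres is at least
$$
\prod_{j\in\mathcal J}\frac{r_j^{1/2}}4\ge\exp\Big(\frac14\sum_{j\in\mathcal J}a_j\Big)\ge e^{2L}\ge\lceil e^L\rceil+1 .
$$

In the coordinates $(j_1,j_2,\mathcal J)$, set
$$
\zeta^{(t)}=\Big(\frac12,\ \frac{Q(y^{(t)})}{r_{j_2}},\ y^{(t)}\Big),\qquad
\chi^{(t)}=\Big(\frac{2-Q(y^{(t)})}{r_{j_1}},\ -\frac12,\ y^{(t)}\Big).
$$
Both vectors have norm at most one, because $0\le Q(y^{(t)})\le r_{j_2}/4$ and $r_{j_1}\ge r_{j_2}\ge16$. The corresponding curves and slopes satisfy
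$$
\int x^{(t')}\beta^{(t)}=1-\tfrac12Q(y^{(t)}-y^{(t')}).
$$
This equals $1$ if $t'=t$ and is at most $-1$ otherwise.

Take $\lceil e^L\rceil$ of these curves from each block, with $z=0$, and let $w_0$ be one further curve from the first block. Given $(t_1,\dots,t_{b_1})$, add the slopes $\beta^{(t_k)}$ from the $b_1$ blocks, and take $\alpha=0$ and $\gamma=0$. Different blocks use different eigenfunctions. The resulting score therefore takes the required values and has $J(f)\le R^2$.

Finally, $\max(b_0,b_1)\ge c(d+2B)\ge c\Psi(L)/L$. Since $\Psi(L)/L\ge3$, we may delete stars to obtain the upper bound on $b$ as well. ∎

Given a $(b,M)$ system and $0<\epsilon\le1/(bM)$, put mass $\epsilon$ on each $w_{k,t}$ and the remaining mass on $w_0$. For each $(t_1,\dots,t_b)$, set $\eta=(1+h)/2$ at the points $w_{k,t_k}$ and $\eta=(1-h)/2$ elsewhere. These $M^b$ distributions satisfy (C1)–(C3).

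**Lemma 6.** *Suppose that either*

*(i) $M=2$ and $4n\epsilon h^2\le1$, or*

*(ii) $M\ge4$, $h<1$ and $16n\epsilon h^2\ell(h)\le\log M$.*

*Then every classifier has $\mathrm E\,\mathcal E(\hat g)\ge bh\epsilon/16$ under one of these distributions.*

*Proof.* If $\hat g$ is positive at exactly one point of star $k$, let $\hat t_k$ be the index of that point. Otherwise put $\hat t_k=1$. Then
$$
\mathcal E(\hat g)\ge h\epsilon\sum_k\mathbf 1(\hat t_k\ne t_k).
$$
Give the $t_k$ independent uniform priors, and condition on all but one of them. It suffices to show that the remaining one is misidentified with probability at least $1/16$.

In case (i), the Hellinger affinity of the two sample laws is
$$
\big\{1-2\epsilon(1-\sqrt{1-h^2})\big\}^n\ge1-2n\epsilon h^2\ge\tfrac12 .
$$
By Le Cam's inequality, the average error probability is at least a quarter of the squared affinity.

In case (ii), the Kullback–Leibler divergence between any two of the sample laws is
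$$
2n\epsilon h\log\frac{1+h}{1-h}\le4n\epsilon h^2\ell(h)\le\tfrac14\log M .
$$
By Fano's inequality, the error probability is at least $3/4-\log2/\log M\ge1/4$. ∎

*Proof of the lower bound.* Suppose that $nh^2\ge D$. Lemma 5 with $L=1$ gives a $(b,2)$ system with $cD\le b\le D$. Take $\epsilon=1/(4nh^2)$, so that $2b\epsilon\le1/2$. Lemma 6(i) gives
$$
\mathcal R_n\ge\frac{cD}{nh}.
$$
By (2), this proves (a) if $h=1$ or $L_n\le4$.

Otherwise, apply Lemma 5 with $L=L_n$, and reduce the size of the stars to $M=\lceil e^{L_n/2}\rceil$. Take $\epsilon=L_n/\{32nh^2\ell(h)\}$. Since $b\le D$,
$$
bM\epsilon\le\frac{2De^{L_n/2}L_n}{32nh^2}=\frac e{16}L_ne^{-L_n/2}\le1 .
$$
Lemma 6(ii) gives
$$
\mathcal R_n\ge\frac{bL_n}{512\,nh\,\ell(h)}\ge\frac{c\,\Psi(L_n)}{nh\,\ell(h)}.
$$
Averaging the two bounds proves (a).

In case (b), put $h'=(D/n)^{1/2}\in(h,1]$. A distribution that satisfies (C1) with $h'$ also satisfies it with $h$. Part (a) then gives $\mathcal R_n\ge cD/(nh')=c(D/n)^{1/2}$. ∎

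### A.4: Proof of Corollary 1

Here constants may depend on $K$. For $L\ge1$,
$$
c(A^2/\lambda)^{1/(2m)}-1\le\#\{j:A^2\kappa_j\ge e\lambda\}\le H(\lambda,L)\le C(A^2/\lambda)^{1/(2m)},
$$
where the last step uses $\sum_j\log^+(x/j)\le x$. The infimum of $\lambda R^2L+(A^2/\lambda)^{1/(2m)}$ is of order $(A^2R^2L)^{1/(2m+1)}$, and the term $dL\ge3$ absorbs the $-1$. This gives the order of $\Psi$, which we substitute in Theorem 1. ∎

### A.5: Proofs of Theorems 2 and 3

**Lemma 7.** *Under (C1), the classifier (3) satisfies, for every score $f$,*
$$
\mathrm E\,\mathcal E(\hat g)\le2\mathcal A(f)+\frac{16}{Nh}\,\mathrm E\{-\log\pi(\mathcal G_f)\}.
$$

*Proof.* Condition on the covariates. Put $t=h/2$, $\delta_i=\mathbf 1(i\notin B_0)$ and $\Xi(\sigma)=\sum_{i\in S(\sigma)}\delta_i\xi_i$. Abbreviate $\mu\{S(\sigma)\}$ to $\mu(\sigma)$. The law (3) is $\pi(\sigma)e^{-t\Xi(\sigma)}/\Omega$, where $\Omega$ is the normalizing constant.

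Since $\cosh t-1\le2t^2/3$ and $t\le h_i/2$,
$$
\mathrm Ee^{-t\delta_i\xi_i}=1+\tfrac14(\cosh t-1-h_i\sinh t)\le e^{-th_i/6}.
$$
Two applications of Jensen's inequality now give
$$
\frac t6\,\mathrm E\,\mu(\hat\sigma)\le\mathrm E\log\sum_\sigma\pi(\sigma)e^{t\mu(\sigma)/6-t\Xi(\sigma)}-\mathrm E\log\Omega\le-\mathrm E\log\Omega .
$$

Restrict the sum defining $\Omega$ to $\mathcal G_f$, apply Jensen's inequality again, and use $\mathrm E\,\Xi(\sigma)=\mu(\sigma)/4$. This gives
$$
-\mathrm E\log\Omega\le-\log\pi(\mathcal G_f)+\frac t4\max_{\sigma\in\mathcal G_f}\mu(\sigma).
$$
The maximum is at most $\sum_ih_i\mathbf 1\{\sigma_i^\star f(W_i)<1\}$, whose expectation is $N\mathcal A(f)$. Average over the covariates and use (4) with $\rho_0=3/4$. ∎

*Proof of Theorem 2.* Put $L=\log N\ge1$. The function $H(\cdot,L)$ is continuous and nonincreasing, and it tends to infinity at zero. For $k=1,\dots,N$, let $\lambda_k$ be the smallest $\lambda$ with $H(\lambda,L)\le k$. Take $\pi=N^{-1}\sum_k\pi_{\lambda_k,L}$.

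If $H(\lambda,L)\le N$, some $k$ has $\lambda_k\le\lambda$ and $H(\lambda_k,L)\le H(\lambda,L)+1$. Lemmas 1 and 7 then give
$$
\mathrm E\,\mathcal E(\hat g)\le2\mathcal A(f)+\frac{16}{Nh}\{dL+\lambda J(f)L+H(\lambda,L)+L+4\}.
$$
If $H(\lambda,L)>N$, the same inequality is trivial. Minimize over $\lambda$ and use $L+4\le2dL$. ∎

*Proof of Theorem 3.* Constants may now depend on everything except $n$. Put $\vartheta=2/(2m+1)$, so that the claimed rate is $n^{-s/(s+\vartheta)}$.

*Upper bound.* Let $T$ be the smallest integer with $2^{T(s+\vartheta)}\ge N$. For $0\le k\le T$, put $L^{(k)}=1+(T-k)(s+\vartheta)$, and choose $\lambda_k$ with
$$
dL^{(k)}+\lambda_k4^kR^2L^{(k)}+H(\lambda_k,L^{(k)})\le2\Psi_{2^kR}(L^{(k)}).
$$

We define $\pi$ by a procedure in stages, starting from $I_0=\{1,\dots,N\}$. At stage $k$, draw independent vectors $\sigma^+$ and $\sigma^-$ from the prior $\pi_{\lambda_k,L^{(k)}}$ built on the points indexed by $I_k$. Where the two vectors agree, assign their common value. The remaining indices form $I_{k+1}$. After stage $T$, assign $1$ to any indices that are left.

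Let $f$ be the score in the assumption. Call stage $k$ *good* if, on $I_k$, we have $\sigma^+\in\mathcal G_{2^kf+2}$ and $\sigma^-\in\mathcal G_{2^kf-2}$. In a good stage, $f(W_i)>0$ forces $\sigma_i^+=1$, and $f(W_i)<0$ forces $\sigma_i^-=-1$. So any value assigned at a point with $f(W_i)\ne0$ is the sign of $f(W_i)$. In addition, the two vectors agree wherever $2^k|f(W_i)|\ge3$.

It follows that the output lies in $\mathcal G_{2^Tf/3}$ if all stages are good. If the stages before $k$ are good, then $|I_k|\le N_k$, where $N_0=N$ and $N_k=\#\{i:|f(W_i)|<6\cdot2^{-k}\}$ for $k\ge1$. Applying Lemma 1 stage by stage gives
$$
-\log\pi(\mathcal G_{2^Tf/3})\le\sum_{k=0}^T\big\{4\Psi_{2^kR}(L^{(k)})+6N_ke^{-L^{(k)}}\big\}.
$$

We have $\mathrm EN_k\le6^sN2^{-ks}$, and hence $e^{-L^{(k)}}\mathrm EN_k\le C2^{k\vartheta}$. By (2) and Corollary 1, $\Psi_{2^kR}(L^{(k)})\le C2^{k\vartheta}(1+T-k)$. The sum therefore has mean at most $C2^{T\vartheta}$. Also $\mathcal A(2^Tf/3)\le3^s2^{-Ts}$. Lemma 7 yields
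$$
\mathrm E\,\mathcal E(\hat g)\le C\big(2^{-Ts}+2^{T\vartheta}/N\big)\le Cn^{-s/(s+\vartheta)}.
$$

*Lower bound.* Put $t_0=n^{-1/(s+\vartheta)}$ and $b=\lfloor c_0t_0^{-\vartheta}\rfloor$, for a small constant $c_0$. With $z=0$, let $w_0$ be the curve $A\phi_1$, and let star $k\le b$ consist of the two curves $\pm A\phi_{k+1}$. For signs $\chi_k$, consider the score with $\alpha=0$, $\gamma=0$ and
$$
\beta=A^{-1}\Big(-\phi_1+t_0\sum_{k\le b}\chi_k\phi_{k+1}\Big).
$$
It equals $-1$ at $w_0$ and $\pm t_0$ at the two points of each star. For small $c_0$, its roughness is at most $R^2/2+Ct_0^2b^{2m+1}\le R^2$.

Use the distributions of Lemma 6 on these points, with $\epsilon=1/(4nh^2)$. For small $c_0$, the stars carry total mass $2b\epsilon\le c_0t_0^s/(2h^2)\le t_0^s$. Hence $P(f^\star f<t)\le t^s$ for all $t>0$. The proof of Lemma 6(i) uses only the form of the distributions, so for large $n$ the minimax risk is at least
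$$
\frac b{64nh}\ge c\,n^{-s/(s+\vartheta)}.\qquad∎
$$
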